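# Sparse Adversarial Costs that Move at Every Step

Claude

*Autonomous unpublished manuscript*

## Abstract

We study full-information online learning in a known Markov decision process (MDP) with $S$ states and $A$ actions, when at most $M$ state-action pairs are costly at any moment. In the adversarial Stochastic Shortest Path problem, costs are frozen during each episode and sparsity gives only a logarithmic gain. We instead let the costs move at every step of a single trajectory of length $n$. For communicating MDPs with diameter $D$ and a parking action, existing regret bounds scale with $\sqrt{Sn}$, and sparse *rewards* do not improve this rate. Sparse *costs* do: we prove regret $\widetilde O\big((\sqrt M+DM^{1/3})\sqrt{n\log SA}\big)$ against every stationary policy, with no mixing assumption and no knowledge of $M$. A lower bound of $\Omega(\sqrt{Mn})$ shows that this is optimal up to logarithms whenever $D=O(M^{1/6})$. The same algorithm has regret $\widetilde O((D^2M)^{1/3}n^{2/3})$, a bound that does not involve $S$ or $A$. The proof rests on a dichotomy: either the learner can spread over so many states that sparse costs rarely hit it, or no stationary policy keeps time accurately.

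## 1 Introduction

In the adversarial Stochastic Shortest Path (SSP) problem, an agent repeatedly travels to a goal while an adversary changes the costs between trips [1, 2]. Johnson, Rumi, Pike-Burke and Rebeschini [3] studied the sparse case, where only $M$ of the $SA$ state-action pairs are costly in an episode. Their example is a large road network with a few traffic jams. Using $\ell_r$-norm regularizers, they replaced the factor $\sqrt{\log SA}$ in the regret by $\sqrt{\log M}$. They also showed that no larger gain is possible in the worst case, and asked where sparsity might give a polynomial gain.

In that model the jams stand still until the trip ends. We consider an agent that keeps driving while the jams move, and that pays its total cost over $n$ steps.

Timing now matters, because a policy can circle a loop exactly in step with a gap in the traffic. A policy is then no longer described by its expected visit counts. This is the setting of online learning in communicating MDPs, where Chandrasekaran and Tewari [4] proved an upper bound of $\widetilde O(D^2\sqrt{Sn\log A})$ and a lower bound of $\Omega(\sqrt{Sn\log A})$ for dense costs. The size of the state space enters polynomially, even with full information. This leads to the question:

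*If the $M$ costly pairs move at every step, is the effective dimension still $M$, or is it $S$?*

There is reason to expect $S$. A single moving reward already forces regret $\Omega(\sqrt{Sn})$, so no argument that ignores the sign of the sparse vector can remove $S$. Yet for costs the answer is $M$. The reason is that the learner can hide from costs: if its position is spread over $R$ states, it pays about $M/R$ per step. We show that when the MDP allows no better hiding, every stationary policy is a poor clock, in a sense quantified by $R$. The learner can then imitate the timing of any policy with one of a small number of random delays.

**When costs move at every step, the benefit of sparsity is polynomial: $\sqrt M$ replaces $\sqrt S$, up to logarithms.**

### 1.1 Contributions

- We show that one-sparse rewards force regret $\Omega(\sqrt{Sn})$, even at constant diameter (Theorem 3.1).
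- For $M$-sparse costs we obtain regret $\widetilde O\big((\sqrt M+DM^{1/3})\sqrt{n\log SA}\big)$ (Theorem 4.1). Transitions may be stochastic, and the comparator may be periodic, transient or arbitrarily slow to mix. To our knowledge, no earlier bound in this setting is sub-polynomial in $S$.
- Using the regularizer of [3], the same algorithm has regret $\widetilde O((D^2M)^{1/3}n^{2/3})$ uniformly in $S$ and $A$ (Theorem 4.5).
- We give a lower bound of $\Omega(\sqrt{Mn})$ for every $S\ge M$ (Theorem 4.6).

**Technical contributions:** The main step is a structure theorem for Markov chains (Theorem 4.3). It replaces any stationary policy by a randomly delayed flow. The law of the delay is well spread and belongs to a family that does not depend on the MDP. The proof combines linear programming duality, a martingale bound on the loops of a trajectory, and a combinatorial lemma about words.

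### 1.2 Related works

**Regret minimisation with sparse costs** was studied for experts and bandits by Kwon and Perchet [5]. They showed that sparse losses are easier than sparse gains, because the learner can spread its weight. Our hiding step extends that idea to MDPs. The episodic SSP case is treated in [3].

**Regret minimisation in MDPs without resets** goes back to Even-Dar, Kakade and Mansour [6]. Their bound does not depend on $S$, but it assumes that all policies mix and grows with the mixing time. Deterministic MDPs were handled through periodic flows in [7, 8], and general communicating MDPs in [4, 9]. We take the parking assumption, the catch-up procedure and the ring used in the lower bounds from [4]. Mirror descent over occupancy measures is due to [10], and the slow movement of multiplicative weights is used as in [11].

**Markov chains as clocks.** It is classical that a chain with few states cannot keep time well; see Aldous and Shepp [12], and Norris, Peres and Zhai [13] for related hitting-time bounds. Theorem 4.3 needs no bound on the number of states. Its proof uses several standard tools, proved inline: the large sieve [14], Esseen's inequality [15], the Rademacher–Menshov dyadic decomposition, and random subset sums in the style of Erdős and Rényi [16].

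## 2 Preliminaries

### 2.1 Problem setting

The MDP has a state space $\mathcal S$ of size $S\ge2$, at most $A$ actions per state, a set $\Gamma$ of state-action pairs, a known transition function $P$ and a start state $s_0$. An oblivious adversary fixes costs $c_0,\dots,c_{n-1}:\Gamma\to[0,1]$, each with at most $M\ge1$ non-zero entries. At step $t$ the learner, in state $s_t$, picks $a_t$, pays $c_t(s_t,a_t)$, moves according to $P$, and observes $c_t$.

- The **diameter** is bounded by an integer $D$: every state can be reached from every other in expected time at most $D$.
- As in [4, 9], some state has a **parking action**, which stays there with probability one. Parking may be costly.
- A **flow** is a sequence of distributions $q_t$ on $\Gamma$ with $\bar q_{t+1}=q_tP$. Here $\bar q(s)=\sum_aq(s,a)$ and $(qP)(s')=\sum_{s,a}q(s,a)P(s'|s,a)$. The initial distribution is unrestricted. A flow is realised by starting from its initial state distribution and playing $a\sim q_t(s,\cdot)/\bar q_t(s)$.
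- The **regret** is
$$\mathrm{Reg}_n=\mathbb E\sum_{t<n}c_t(s_t,a_t)-\min_\pi\sum_{t<n}\langle\mu^\pi_t,c_t\rangle ,$$
where $\pi$ ranges over stationary, possibly randomised policies and $\mu^\pi$ is the flow of $\pi$ from $s_0$.

We write $\mathrm{TV}$ for total variation distance. The notation $\widetilde O$ hides only powers of $\log n$.

### 2.2 Online optimisation over flows

Let $h$ be the smallest power of two with $h\ge4D$, and let $\Delta=2h^2=O(D^2)$. After the first $h$ steps, time is split into **phases** $[\tau,2\tau)$ for $\tau=h,2h,4h,\dots$. The last phase is padded with zero costs. Each phase is split into **blocks** of length $h$. Within a phase we write
$$J=1+\log_2\tau,\qquad \Lambda=2^{40}J^{11},\qquad L^\pi=\sum_{t=\tau}^{2\tau-1}\langle\mu_t^\pi,c_t\rangle .$$

A **planner** is a deterministic rule which, at the start of each block, uses past costs to choose a flow on that block. Consecutive flows need not fit together. The **charge** of the resulting sequence $q$ is
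$$\sum_{t=\tau}^{2\tau-1}\langle q_t,c_t\rangle+\Delta\sum_{t=\tau}^{2\tau-2}\mathrm{TV}(q_tP,\bar q_{t+1}).$$
We call the first sum the planner's *cost* and the second its *movement*. The following reduction is proved in Appendix B.

**Lemma 2.1.** *Let $\tau\ge16\Delta$. Given $N$ planners, there is a learner whose expected cost in the phase, from any starting state, is at most the smallest of their charges plus $O(\sqrt{\Delta\tau}\log 2N)$.*

## 3 Failure of sparsity for rewards

**Theorem 3.1.** *For $n\ge S\ge5$, there is an MDP with $S$ states, diameter at most $4$ and a parking action on which every learner has $\mathrm{Reg}_n\ge\frac14\sqrt{(S-4)n}$ for some costs $c_t=1-r_t$, where each $r_t\in\{0,1\}^\Gamma$ has one non-zero entry.*

**Proof intuition:** A reward travels around a ring of $S-4$ states, each of which has two forward actions. The comparator travels with it and takes the better action at each state. This gives $S-4$ separate problems with two experts each. Details are in Appendix A.

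Adding a constant to all costs does not change the regret. Any improvement on $\sqrt S$ must therefore use the sign of the sparse vector.

Stationary occupancy measures are not enough either. On a ring with two states, a jam that alternates between them costs $1/2$ per step under the stationary distribution. A policy that starts out of phase with the jam pays nothing. We need a representation of policies that retains their timing.

## 4 The benefits of sparsity

**Theorem 4.1.** *There is a learner, which needs neither $M$ nor $n$, such that for all $n\ge2$,*
$$\mathrm{Reg}_n=O\Big(\big(\sqrt M+DM^{1/3}\big)\sqrt{n\log(SA)}\,\log^6 n\Big).$$

The proof has three ingredients.

**Hiding.** Define
$$\epsilon=\min_{p}\Big\{M\max_s\bar p(s)+\Delta\,\mathrm{TV}(pP,\bar p)\Big\},\tag{1}$$
where $p$ ranges over distributions on $\Gamma$. We have $\epsilon>0$, and parking shows $\epsilon\le M$. Let $R$ be the smallest power of two with $R\ge2M/\epsilon$. Informally, $R$ is the number of states over which the learner can afford to stay spread.

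**Lemma 4.2.** *There is a planner, depending only on the MDP and $M$, with charge at most $8M\tau/R$.*

*Proof.* Let $p$ attain (1) and put $\xi=\mathrm{TV}(pP,\bar p)$. In each block, start from $\bar p$ and play a stationary policy that induces $p$. Each step moves the state distribution by at most $\xi$ in total variation. A block is therefore charged at most $hM\max_s\bar p(s)+h^2\xi+\Delta h\xi\le2h\epsilon$. Finally, $\epsilon\le4M/R$. ∎

**Random delays.** Let $d=2^{16}J^5$. A **cube** is the law $\phi$ of a sum of $d$ independent terms, where the $r$-th term is chosen by a fair coin from two fixed integers $t_r,t_r'\in[0,\tau/d]$. There are at most $2^{2dJ}$ cubes, and each is supported in $[0,\tau]$. We measure the concentration of a cube on windows of length $m$ by
$$\nu_m(\phi)=\tau\max_t\phi\big(\{t,\dots,t+m-1\}\big).$$
Let $\mathcal F$ be the polytope of flows $(g_j)_{0\le j<2\tau}$. For $g\in\mathcal F$, the delayed sequence $(\phi*g)_t=\sum_j\phi(t-j)g_j$ is a flow on $[\tau,2\tau)$. Write $L_\phi(g)$ for its cost in the phase.

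**Theorem 4.3.** *Let $1\le G\le R\le\tau$. Suppose that $\tau\ge\Lambda$ and $\Lambda\Delta R^2\le GM\tau$. For every stationary policy $\pi$ and every cost sequence, there are a cube $\phi$, a flow $g\in\mathcal F$ and $m\in\{1,2,4,\dots,R\}$ such that*
$$L_\phi(g)\le L^\pi+2\qquad\text{and}\qquad\nu_m(\phi)\le\Lambda\sqrt{R\max\{m,G\}} .$$

**Proof intuition:** Stop $\pi$ at a random time and reveal only its state. From then on, its flow is the flow from that state, delayed by the conditional law of the stopping time. We need this law to be spread out.

Take $G=1$. On a deterministic ring of $R$ states, the time is known modulo $R$, so $\nu_R\approx R$. On a line of $R$ states with long geometric holding times, the time is known to within $\tau/\sqrt R$, so $\nu_1\approx\sqrt R$. Both examples have $\nu_m\approx\sqrt{Rm}$ at some scale. The theorem says that no chain does better at all scales. The dual of (1) forces every trajectory to revisit states often, and the resulting loops blur the elapsed time. The proof is in Appendix C.

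**Mirror descent behind a delay.** Fix a cube $\phi$, a power of two $B\in[h,\tau]$, a step-size $\eta$ and a regularizer $\psi$. Split the phase into batches $I_1,I_2,\dots$ of length $B$. On $I_k$, the planner outputs $\phi*g^k$, where
$$g^1=\arg\min_{g\in\mathcal F}\psi(g),\qquad g^{k+1}=\arg\min_{g\in\mathcal F}\big\{\eta\tau\langle g,z_k\rangle+D_\psi(g,g^k)\big\}.$$
Here $D_\psi$ is the Bregman divergence and $z_k(j,s,a)=\sum_{t\in I_k}\phi(t-j)c_t(s,a)$. Thus $\langle g,z_k\rangle$ is the cost of $\phi*g$ on $I_k$.

**Lemma 4.4.** *Let $L$ be the cost of this planner and let $g\in\mathcal F$.*

*(a) If $\psi$ is the negative entropy, then $L\le L_\phi(g)+2\ln(SA)/\eta+\eta\nu_BL$, and the movement is at most $\eta\sqrt{\nu_1\nu_BL\tau/B}$.*

*(b) If $\psi(g)=p\|g\|_{1+1/p}^{1+1/p}$ with $p=2J$, and $M\le\tau$, then $L\le L_\phi(g)+4J/\eta+3\eta\nu_B(L+1)$.*

The regularizer in (b) is that of [3]. The proof is in Appendix B.

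**The algorithm.** In each phase with $\tau\ge16\Delta$, apply Lemma 2.1 to the following planners:

- the planner of Lemma 4.2, for each sparsity level $1,2,4,\dots,\tau$;
- the mirror descent planner, for each cube, each of the two regularizers, and all powers of two $B\in[h,\tau]$ and $\eta\in[1/(32\tau),1]$.

At earlier times, act arbitrarily. The number of planners satisfies $\log N=O(J^6)$.

*Proof of Theorem 4.1.* Round $M$ up to a power of two, and fix $\pi$ and a phase. Put
$$U=M+\Delta M^{2/3},\qquad\iota=1+\ln(SA),\qquad\beta=\sqrt{\Lambda U\tau\iota}.$$
If $\beta>\tau$, the regret in the phase is at most $\beta$. So assume $\beta\le\tau$, that is, $\tau\ge\Lambda U\iota$. We show that some planner has charge at most $L^\pi+O(\beta)$.

By Lemma 4.2, this holds if $M\tau/R\le\beta$ or $L^\pi\ge8M\tau/R$. Otherwise, the quantity $\bar L=\tau\min\{1,M/R\}$ satisfies
$$\beta\le\bar L,\qquad L^\pi\le8\bar L,$$
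and we also have $R^2\le M^2\tau/(\Lambda U)$. The last inequality gives $R\le\tau$ and $\Lambda\Delta R^2\le M^{4/3}\tau$.

Take $G=\min\{M^{1/3},R\}$. The hypothesis $\Lambda\Delta R^2\le GM\tau$ has just been checked if $G=M^{1/3}$. If $G=R$, it follows from $R\le M$ and $\Lambda\Delta\le\tau$. Let $\phi,g,m$ be given by Theorem 4.3, and put $B=\max\{m,h\}$. Then
$$\nu_1\le\nu_m,\qquad\nu_B\le\tfrac Bm\nu_m,\qquad\nu_m\le\Lambda\min\big\{R,\sqrt{RGm}\big\}.$$

If $B=m$, then $\nu_B\bar L\le\Lambda M\tau$. If $B=h$, then $\bar L\le\tau\sqrt{M/R}$ gives $\nu_B\bar L\le\Lambda h\tau\sqrt{GM}$. In both cases $\nu_1\nu_B/B\le\Lambda^2RG$. Since $\sqrt{GM}\le M^{2/3}$ and $h\le\Delta$, we obtain
$$\nu_B\bar L\le\Lambda U\tau,\qquad\Delta\sqrt{\nu_1\nu_B\bar L\tau/B}\le\Lambda U\tau.\tag{2}$$

Let $\eta$ be the power of two in $(\iota/(4\beta),\iota/(2\beta)]$. It lies in the algorithm's range and satisfies $\eta\Lambda U\tau\le\beta/2$. By (2), $\eta\nu_B\le\beta/(2\bar L)\le1/2$. Lemma 4.4(a) therefore gives $L\le2(L^\pi+2+8\beta)\le36\bar L$. Substituting this into both parts of Lemma 4.4(a) and using (2), the charge is at most
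$$L^\pi+2+8\beta+18\beta+3\beta .$$

By Lemma 2.1, the regret in the phase is $O(\beta+J^6\sqrt{\Delta\tau})=O(J^6\sqrt{U\tau\iota})$. Sum over the phases and add $h\le8D$ for the initial steps. ∎

**Remark.** The upper bounds use sparsity only through $\|c_t\|_1\le M$. The algorithm is explicit: it solves $n^{O(\log^5n)}$ convex programs, each with $O(nSA)$ variables.

### 4.1 A bound with no dependence on $SA$

**Theorem 4.5.** *The same learner satisfies $\mathrm{Reg}_n=O\big((D^2M)^{1/3}n^{2/3}\log^4n\big)$ for all $n\ge2$.*

*Proof.* Again let $M$ be a power of two, and put $\beta=(\Lambda J\Delta M)^{1/3}\tau^{2/3}$. We may assume $\beta\le\tau$. Then $\tau\ge\Lambda J\Delta M$ and $\beta\ge\sqrt{\Lambda J\Delta M\tau}$, so the overhead in Lemma 2.1 is $O(\beta)$.

By Lemma 4.2, we may assume that $\bar L=M\tau/R$ satisfies $\beta\le\bar L$ and $L^\pi\le8\bar L$. It follows that $\Lambda\Delta R^2\le M\tau$ and $R\le\tau$. Theorem 4.3 with $G=1$ now gives $\phi$ and $g$ with $\nu_1\le\Lambda R$.

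Let $B$ be the smallest power of two with $B\ge\Delta\tau/\beta$. It lies in $[h,\tau]$ because $\Delta\le\beta\le\tau$. The movement is at most $\tau/B$, so it contributes at most $\beta$ to the charge. Moreover,
$$\nu_B\bar L\le B\Lambda M\tau\le2\beta^2/J .$$
Choose the power of two $\eta\in(J/(24\beta),J/(12\beta)]$. Lemma 4.4(b) gives
$$L\le L^\pi+2+96\beta+\frac{\beta}{2\bar L}(L+1).$$
Hence $L=O(\bar L)$, and then $L\le L^\pi+O(\beta)$. Sum over the phases. ∎

### 4.2 Lower bound

**Theorem 4.6.** *For $M\ge6$ and $S,n\ge M$, there is an MDP with $S$ states, diameter at most $4$ and a parking action on which every learner has $\mathrm{Reg}_n\ge\sqrt{Mn}/12$ for some $M$-sparse costs.*

**Proof intuition:** With $M$ costly pairs, the adversary can cover a ring of $\Theta(M)$ states and all its exits. The ring argument of [4] then applies. Details are in Appendix A.

Together with Theorem 4.1, this shows that the minimax regret is $\sqrt{Mn}$, up to logarithmic factors, for $4\le D=O(M^{1/6})$.

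## 5 Conclusion, limitations and future work

When sparse costs move at every step, $M$ remains the effective dimension, and the gain over dense costs is polynomial. This needs no mixing assumption, and it fails for sparse rewards.

Some gaps remain. We do not know whether the rate $\sqrt n$ is attainable with no dependence at all on $SA$: Theorem 4.1 keeps a factor $\sqrt{\log SA}$, and Theorem 4.5 removes it at the price of a larger exponent. The term $DM^{1/3}\sqrt n$ has no matching lower bound. The algorithm is quasi-polynomial in $n$, and we have not optimised its constants or logarithmic factors.

## A Lower bounds

For $1\le k\le S-4$, consider the following deterministic MDP.

- Ring states $0,\dots,k-1$ each have two forward actions to the next ring state, and an exit to a depot $o$. The start state is $0$.
- The depot has a parking action, one action to each ring state, and one action to a state $o'$.
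- The only action at $o'$ leads to a state $o''$.
- The state $o''$ has one action to each of the remaining $S-k-3$ states. The only action at each of these leads to $o$.

The diameter is at most $4$. We draw costs independently at each step, so that two properties hold. First, every learner pays at least $n/2$ in expectation. Second, at time $t$ the two forward actions at state $t\bmod k$ cost $0$ and $1$, in a uniformly random order.

Let $n\ge k$. A policy that always moves forward visits ring state $j$ some number $N_j\ge n/(2k)$ of times. A sum of $N$ independent signs has expected absolute value at least $\sqrt{N/2}$ [17]. The best forward policy therefore has expected cost at most
$$\frac n2-\frac12\sum_j\sqrt{N_j/2}\le\frac n2-\frac14\sqrt{kn}.$$
So some cost sequence gives regret at least $\frac14\sqrt{kn}$.

*Proof of Theorem 3.1.* Take $k=S-4$. At time $t$, one random forward action at state $t\bmod k$ costs $0$, and every other pair costs $1$. Both properties hold. ∎

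*Proof of Theorem 4.6.* Take $k=\lfloor M/3\rfloor-1\ge M/8$. Give cost $1$ to one random forward action at each ring state, to all exits, and to all actions at $o$ and $o'$. These are $3k+3\le M$ pairs, and all other pairs cost $0$. Each step on the ring has conditional expected cost at least $1/2$. Free steps off the ring come in runs of at most two, each directly after two steps of cost $1$. So both properties hold, and $\frac14\sqrt{kn}\ge\sqrt{Mn}/12$. ∎

## B Planners and mirror descent

### B.1 Proof of Lemma 2.1

**Catching a target** (following [4]). From any state, the learner can reach the parking state within $2D$ steps with probability at least $1/2$. For any other target $y$, Markov's inequality and pigeonholing give $j\le2D$ such that some policy goes from the parking state to $y$ in exactly $j$ steps with probability at least $1/(4D)$. By waiting in between, the learner can be at any chosen target after exactly $h$ steps with probability at least $1/(8D)\ge1/(2h)$.

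**Following one planner.** The planner's flows are deterministic because the adversary is oblivious. The learner maintains a simulated state with law $\bar q_t$. At the start of a block there are two cases.

- If the real and simulated states agree, the learner plays the block's flow and the simulation copies the real trajectory.
- Otherwise, the learner simulates the block's flow and tries to catch its final state.

In both cases the simulation follows the flow. At the end of block $k$, an optimal coupling moves it to the initial distribution of the next flow. This changes its state with probability $\xi_k$, the movement at that boundary.

Let $e_k$ be the probability of disagreement at the start of block $k$. Then $e_{k+1}\le(1-\frac1{2h})e_k+\xi_k$, so $\sum_ke_k\le2h(1+\sum_k\xi_k)$. The learner's expected cost exceeds the simulation's by at most $h\sum_ke_k$. It is thus at most the charge plus $\Delta$.

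**Combining planners.** Let $\ell_k(e)\in[0,2\Delta]$ be the charge of planner $e$ for block $k$, including the movement at its end. This is known when block $k+1$ starts. Put $\gamma=1/\sqrt{\Delta\tau}$, so that $2\gamma\Delta\le1/2$. Start from uniform weights, update $\omega_{k+1}(e)\propto\omega_k(e)(1-\gamma\ell_k(e))$, and output the $\omega_k$-mixture of the flows.

Tracking the total weight and using $\ln(1-x)\ge-x-x^2$ on $[0,\frac12]$ gives, for every $e$,
$$\sum_k\langle\omega_k,\ell_k\rangle\le(1+2\gamma\Delta)\sum_k\ell_k(e)+\frac{\ln N}\gamma .$$
Since $\omega_{k+1}\ge\omega_k(1-\gamma\ell_k)$ coordinatewise, $\mathrm{TV}(\omega_k,\omega_{k+1})\le\gamma\langle\omega_k,\ell_k\rangle$. So the mixture has charge at most $(1+\gamma\Delta)\sum_k\langle\omega_k,\ell_k\rangle$. This proves the lemma if the smallest charge is at most $\tau$. Otherwise the lemma is trivial. ∎

### B.2 Proof of Lemma 4.4

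The polytope $\mathcal F$ contains a strictly positive flow, namely the one with uniform start and uniform actions. Hence the entropic iterates are strictly positive. For either regularizer, first-order optimality gives
$$\eta\tau\langle g^{k+1}-g,z_k\rangle\le D_\psi(g,g^k)-D_\psi(g,g^{k+1})-D_\psi(g^{k+1},g^k)\tag{3}$$
and $D_\psi(g,g^1)\le\psi(g)-\psi(g^1)$. Summing,
$$L-L_\phi(g)\le\frac{\psi(g)-\psi(g^1)}{\eta\tau}+\sum_k\langle g^k-g^{k+1},z_k\rangle.\tag{4}$$
Write $x=g^k$ and $y=g^{k+1}$, and note that $0\le z_k\le\nu_B/\tau$.

(a) The range of $\psi$ on $\mathcal F$ is at most $2\tau\ln(SA)$. Let $\chi^2=\sum_i(x_i-y_i)^2/\max\{x_i,y_i\}$. By the mean value theorem, $\chi^2\le D_\psi(x,y)+D_\psi(y,x)$. Apply (3) with $g=x$, and then Cauchy–Schwarz on the coordinates where $x_i>y_i$:
$$\frac{\chi^2}{\eta\tau}\le\langle x-y,z_k\rangle\le\chi\sqrt{\frac{\nu_B}\tau\langle x,z_k\rangle}.$$
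Hence $\chi\le\eta\sqrt{\tau\nu_B\langle x,z_k\rangle}$ and $\langle x-y,z_k\rangle\le\eta\nu_B\langle x,z_k\rangle$. With (4), this bounds $L$.

Movement occurs only between batches. If $t$ is the first time in $I_{k+1}$, the movement there is at most
$$\tfrac12\big\|(\phi*(x-y))_t\big\|_1\le\tfrac12\chi\Big(2\sum_j\phi(t-j)^2\Big)^{1/2}\le\chi\sqrt{\nu_1/\tau}\le\eta\sqrt{\nu_1\nu_B\langle x,z_k\rangle}.$$
Sum over the $\tau/B$ batches by Cauchy–Schwarz.

(b) The range of $\psi$ is at most $2\tau p=4\tau J$. Repeat the argument with denominators $\max\{x_i,y_i\}^{1-1/p}$ in $\chi^2$, reading $0/0$ as $0$. This gives
$$\langle x-y,z_k\rangle\le\eta\nu_B\sum_ix_i^{1-1/p}z_k(i).$$
Now use $x_i^{1-1/p}\le3(x_i+e^{-p})$ and $\sum_k\|z_k\|_1\le M\tau\le e^p$ in (4). ∎

## C Proof of Theorem 4.3

Assume the hypotheses of the theorem. Let $(X_t)$ be the state chain of $\pi$, with kernel $P_\pi$. We call $1,2,4,\dots,R$ the *scales*; there are at most $J$ of them. Put
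$$\delta=2^{-12}J^{-3},\qquad W=\frac{\tau}{2dJ},\qquad H=\lfloor\delta W\rfloor,\qquad\lambda=\frac{2\Delta J}M,$$
$$w_m=\sqrt{R\max\{m,G\}},\qquad\kappa=128J,\qquad\sigma_m=\frac{\kappa w_m}{mH}.$$
The hypotheses give
$$\frac{\tau}{2^{30}J^9}\le H\le\tau,\qquad36J\lambda R^2\le GH.\tag{5}$$

### C.1 States that no policy can avoid

**Lemma C.1.** *There is a probability vector $u$ on $\mathcal S$ such that, from any start state, with probability at least $3/4$,*
$$\sum_{t\in I}u(X_t)\ge\frac{|I|}R-\lambda\quad\text{for every integer interval }I\subseteq[0,H).\tag{6}$$

*Proof.* In (1), write $\max_s\bar p(s)=\max_u\langle\bar p,u\rangle$ and $\mathrm{TV}(pP,\bar p)=\max_{V\in[1,2]^{\mathcal S}}\langle\bar p-pP,V\rangle$. The minimax theorem gives $u$ and $V$ such that, for all $(s,a)$,
$$Mu(s)+\Delta\Big(V(s)-\sum_{s'}P(s'|s,a)V(s')\Big)\ge\epsilon .$$
Using $1\le V\le2$ and $\epsilon/2\ge M/R$, we obtain
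$$P_\pi V(s)\le V(s)\Big(1+\frac{Mu(s)}\Delta-\frac\epsilon{2\Delta}\Big)\le V(s)\exp\Big(\frac M\Delta\Big(u(s)-\frac1R\Big)\Big).$$
Iterating gives $\mathbb E\exp\big(\frac M\Delta\sum_{t\in I}(\frac1R-u(X_t))\big)\le2$. So a given interval violates (6) with probability at most $2e^{-2J}\le1/(4\tau^2)$. There are at most $\tau^2$ intervals. ∎

### C.2 A lemma about words

Fix a word $x_0,\dots,x_{H-1}$ over $\mathcal S$. A **loop** is an integer interval $E=(t,t']$ with $t<t'$ and $x_t=x_{t'}$. A frequency $\theta\in[-1,1]$ is **coherent** if
$$\sum_{E\in\mathcal E}\big|e^{i\theta|E|}-1\big|^2\le1\quad\text{for every family $\mathcal E$ of disjoint loops.}$$
For real $\ell\ge1$, let $\mathcal C_\ell$ be the set of coherent frequencies in $[-1/\ell,1/\ell]$. It is closed and symmetric, and $|\mathcal C_\ell|$ denotes its Lebesgue measure.

**Lemma C.2.** *If the word satisfies (6), then $|\mathcal C_m|\le\sigma_m$ for some scale $m$.*

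*Proof.* **Step 1: a sieve bound.** Let $n_s(\ell)$ count the cells $[k\ell,(k+1)\ell)$ in which the state $s$ occurs. We claim
$$n_s(\ell)\,\ell\,|\mathcal C_\ell|\le28.\tag{7}$$
Using only even cells or only odd cells, choose a set $O$ of at least $n_s(\ell)/2$ occurrences of $s$ that are more than $\ell$ apart. Any two of them bound a loop. So a coherent $\theta$ has $\cos(\theta(t-t'))\ge1/2$ for $t,t'\in O$, and hence $|\sum_{t\in O}e^{i\theta t}|^2\ge|O|^2/2$.

The function $K(x)=\big(\sin(x/2)/(x/2)\big)^2$ is at least $0.9$ on $[-1,1]$, and $\int_{\mathbb R}K(\ell\theta)e^{i\theta t}d\theta=\frac{2\pi}\ell(1-|t|/\ell)_+$. Therefore
$$0.45\,|O|^2|\mathcal C_\ell|\le\int_{\mathbb R}K(\ell\theta)\Big|\sum_{t\in O}e^{i\theta t}\Big|^2d\theta=\frac{2\pi|O|}\ell,$$
which proves (7).

**Step 2: classifying times.** Suppose that $|\mathcal C_m|>\sigma_m$ for every scale. Give time $t$ the weight $u(x_t)$. For a scale $m<R$, say that $t$ has *type $m$* if the distance to the previous occurrence of $x_t$ lies in $[m,2m)$. All other times have type $R$.

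A cell of length $R$ contains at most one time of type $R$ for each state. By (7) and $w_R=R$, these times have total weight at most $28/(R\sigma_R)=28H/(\kappa R)$.

Now fix a scale $m<R$ and let $\ell=1/\max\mathcal C_m$. Then $\ell\ge m$, the frequency $1/\ell$ is coherent, and $\mathcal C_\ell=\mathcal C_m$. Consequently
$$\ell\le2/\sigma_m,\qquad n_s(\ell)\le28/(\ell\sigma_m)\quad\text{for all }s.$$
Group the times of type $m$ by their state and their cell of length $\ell$. Call a group *small* if it has at most $b=\ell w_m/(mR)$ elements, and *large* otherwise. The small groups have total weight at most
$$\frac{28b}{\ell\sigma_m}=\frac{28H}{\kappa R}.$$

**Step 3: covering the large groups.** Each large group lies in a loop, running from the occurrence before its first element to its last element. This loop has length more than $bm=\ell w_m/R$ and at most $\ell+2m\le3\ell$.

Take a minimal subfamily $\mathcal E_m$ of these loops with the same union, and order it from left to right. Its odd members are pairwise disjoint, and so are its even members. For $|E|\le3\ell$ we have $|e^{i|E|/\ell}-1|\ge|E|/(2\ell)$. Coherence of $1/\ell$ thus gives $\sum_{E\in\mathcal E_m}|E|^2\le8\ell^2$. It follows that
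$$|\mathcal E_m|\le\frac{8R^2}{w_m^2}\le\frac{8R}G,\qquad\sum_{E\in\mathcal E_m}|E|\le\frac{8\ell R}{w_m}\le\frac{16RmH}{\kappa w_m^2}\le\frac{16H}\kappa .$$

**Step 4: contradiction.** Remove from $[0,H)$ all loops in all the families $\mathcal E_m$. This removes at most $16JH/\kappa=H/8$ times. The remaining times form at most $1+8JR/G\le9JR/G$ intervals. By (6) and (5), their weight is at least
$$\frac H{2R}-\frac{9JR\lambda}G\ge\frac H{4R}.$$
But every remaining time has type $R$ or lies in a small group. Their weight is therefore at most $28JH/(\kappa R)<H/(4R)$, a contradiction. ∎

### C.3 Few frequencies keep time

Let $T$ be independent of the chain, with $\mathbb P(T=t)=\frac1W(1-\frac1W)^t$ for $t\ge0$. Define
$$\rho_s(\theta)=\sum_y\big|\mathbb E_s[e^{i\theta T}\mathbb 1\{X_T=y\}]\big|,\qquad\Theta_s=\{\theta\in[-1,1]:\rho_s(\theta)>1-\delta\}.$$
These are the frequencies at which $X_T$ almost determines $e^{i\theta T}$.

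**Lemma C.3.** *Every state $s$ has a scale $m=m(s)$ with $|\Theta_s\cap[-1/m,1/m]|\le2\sigma_m$.*

*Proof.* Start the chain at $s$ and fix $\theta\in\Theta_s$. We first show that $\theta$ is coherent for $X_0,\dots,X_{H-1}$ with probability at least $1-1/(8J)$.

Choose unit complex numbers $\zeta(y)$ such that $f(x)=\mathbb E_x[e^{i\theta T}\zeta(X_T)]$ has $f(s)=\rho_s(\theta)$. Then $|f|\le1$ and
$$f=\tfrac1W\zeta+\big(1-\tfrac1W\big)e^{i\theta}P_\pi f,$$
so $|e^{i\theta}P_\pi f-f|\le2/W$. Up to time $H$, the process $Y_t=e^{i\theta t}f(X_t)$ is therefore a martingale $Z_t$, with $Z_0=Y_0$, plus a drift of total variation at most $2H/W\le2\delta$. In particular,
$$\mathbb E|Z_H-Z_0|^2=\mathbb E|Z_H|^2-|Z_0|^2\le(1+2\delta)^2-(1-\delta)^2\le7\delta .$$

Let $\Xi$ be the sum of $|Z_{t'}-Z_t|^2$ over all dyadic intervals $(t,t']\subseteq(0,H]$. They have at most $J$ different lengths, so orthogonality of increments gives $\mathbb E\,\Xi\le7J\delta$. Hence $2J\Xi\le1/25$, except with probability at most $350J^2\delta\le1/(8J)$.

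Suppose that $2J\Xi\le1/25$. Every interval is a disjoint union of at most $2J$ dyadic intervals. So for any family of disjoint intervals,
$$\Big(\sum|Y_{t'}-Y_t|^2\Big)^{1/2}\le\sqrt{2J\Xi}+2\delta\le\frac14 .$$
In particular $|Y_t|\ge1-\delta-\frac14\ge\frac12$ for all $t\le H$. On a loop, $|Y_{t'}-Y_t|=|Y_t|\,|e^{i\theta(t'-t)}-1|$. Thus $\theta$ is coherent.

Now fix a scale $m$. By Fubini's theorem and Markov's inequality, at least half of $\Theta_s\cap[-1/m,1/m]$ is coherent, except with probability at most $1/(4J)$. With probability at least $1/2$, this holds at every scale and (6) holds as well. Apply Lemma C.2 to one such trajectory. ∎

### C.4 Constructing the cube

Run the chain from $y_0=s_0$. Let $T_1,\dots,T_d$ be independent copies of $T$, and set $y_r=X_{T_1+\dots+T_r}$. Given $y=(y_0,\dots,y_d)$, the $T_r$ are independent, and the law of $T_r$ depends only on $(y_{r-1},y_r)$. Let $T_r'$ be a conditionally independent copy of $T_r$.

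Let $\phi$ be the convolution of the $d$ laws that pick $T_r$ or $T'_r$ by a fair coin. Let $g$ be the flow of $\pi$ started at $y_d$.

**Cost.** The measure $\mathbb E[\phi\,|\,y]$ is the conditional law of $\Sigma=\sum_rT_r$ given $y$. By the Markov property, for $t<2\tau$,
$$\mathbb E\sum_{j=0}^t\phi(t-j)g_j=\mathbb P(\Sigma\le t)\,\mu_t^\pi\le\mu_t^\pi.\tag{8}$$

**Support.** Each $T_r$ and $T'_r$ exceeds $\tau/d$ with probability at most $e^{-\tau/(dW)}=e^{-2J}\le1/(4\tau^2)$. Since $d\le\tau$, the law $\phi$ is a cube except with probability at most $1/(2\tau)$.

**Concentration.** The characteristic function of $\phi$ satisfies $|\hat\phi(\theta)|=\prod_r|\cos(\theta(T_r-T_r')/2)|$. Condition on the variables of index less than $r$, and write $s=y_{r-1}$. Then
$$\mathbb E\,e^{i\theta(T_r-T_r')}=\mathbb E_s\big|\mathbb E_s[e^{i\theta T}\,|\,X_T]\big|^2\le\rho_s(\theta).$$
If $\theta\in[-1,1]\setminus\Theta_s$, Cauchy–Schwarz bounds the conditional mean of the $r$-th factor by $\sqrt{(1+\rho_s(\theta))/2}\le e^{-\delta/4}$.

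Let $N(\theta)$ count the indices $r$ with $\theta\notin\Theta_{y_{r-1}}$. Iterating the last bound gives $\mathbb E\big[|\hat\phi(\theta)|e^{\delta N(\theta)/4}\big]\le1$. Hence, except with probability at most $1/(2\tau)$,
$$\int_{-1}^1|\hat\phi(\theta)|\,e^{\delta N(\theta)/4}\,d\theta\le4\tau.\tag{9}$$

Assume (9). Some scale $m$ equals $m(y_{r-1})$ for at least $d/J$ indices $r$. Consider the frequencies in $[-1/m,1/m]$ that belong to $\Theta_{y_{r-1}}$ for at least half of these indices. By Lemma C.3, they have measure at most $4\sigma_m$. Every other frequency in this interval has $\delta N(\theta)/4\ge\delta d/(8J)=2J$. Therefore
$$\int_{-1/m}^{1/m}|\hat\phi|\le4\sigma_m+4\tau e^{-2J}\le5\sigma_m,$$
where we used $\sigma_m\ge1/\tau$.

We have $K(t/m)=m\int_{-1/m}^{1/m}(1-m|\theta|)e^{i\theta t}d\theta$, and $K(t/m)\ge0.9$ for $|t|\le m$. Integrating translates of this non-negative function against $\phi$, and using (5), gives
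$$\nu_m(\phi)\le\frac{\tau m}{0.9}\int_{-1/m}^{1/m}|\hat\phi|\le\frac{6\kappa\tau w_m}H\le\Lambda w_m .$$

**Conclusion.** With probability at least $1-1/\tau$, the law $\phi$ is a cube and satisfies this bound for some scale $m$. Costs are non-negative, so (8) shows that some outcome in this event has
$$L_\phi(g)\le\frac{L^\pi}{1-1/\tau}\le L^\pi+2 .$$
This proves Theorem 4.3. ∎
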